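# Stable Convergence Orders Arbitrarily Close to One for a Smoothing Newton Method for the Generalized Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

We study the smoothing Newton method of Ma, Sheng, and Yin without its nonsingularity assumption, on cones in $R^n$, $n\ge3$, with $s$ facets in general position. For $s\ge n+2$ and every $N\ge0$, we construct a $C^2$-open set of strongly monotone problems and an open set of starting points on which the multipliers oscillate, $N$ out of every $N+2$ unit steps are rejected, and the R-order is exactly $4^{1/(N+2)}$. This holds for all admissible parameters if $s=n+2$, and under an explicit parameter inequality if $s>n+2$. Conversely, for $C^2$ data, a run that converges to a solution at the apex with multipliers bounded away from zero has order greater than one. If $s=n+1$, the primal iterates of such a run converge quadratically, although its multipliers can still oscillate on an open set of problems and starting points.

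## 1. Introduction

Let $F,G:R^n\to R^n$, let $A\in R^{s\times n}$, and put
$$\mathcal K=\{u\mid Au\ge0\},\qquad \mathcal K^\circ=\{A^T\lambda\mid\lambda\ge0\}.$$
The generalized complementarity problem (GCP) over $\mathcal K$ asks for $x^*$ with
$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^TG(x^*)=0.\tag{1}$$
We call it strongly monotone if $F$ is a diffeomorphism and $G\circ F^{-1}$ is strongly monotone.

Ma, Sheng, and Yin [1] turn (1) into an equation $H(\mu,x,\lambda)=0$, using a smoothing of the Fischer-Burmeister function [2, 3], and solve it by a Newton method of the type introduced in [4]. Their Theorem 8 concludes that the unit step is eventually accepted, that the whole sequence converges, and that the convergence is Q-superlinear. It assumes that all elements of $\partial H$ at an accumulation point are nonsingular.

This assumption fails if $s>n$, $F(x^*)=0$, and $G(x^*)\in\operatorname{int}\mathcal K^\circ$, because the multiplier is then not unique. This situation persists under perturbation of $F$ and $G$. It is therefore natural to ask whether the three conclusions survive, at least for almost all problems or starting points.

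Several methods converge rapidly despite nonunique multipliers. Examples are the interior-point method of Ralph and Wright [5], the LP-Newton method [6], and the corrected Newton method of Ding, Feng, and Li for polyhedral projection [7]. For unmodified Newton methods, the examples of persistent slow convergence closest to ours come from attraction to critical solutions, where the local error bound fails [8, 9]. That mechanism is absent here. In the variable $u=F(x)$, our basic example is simply Euclidean projection onto $\mathcal K$.

For cones in general position and $C^2$ data, we obtain the following picture.

* If $s=n$, strong monotonicity implies the nonsingularity assumption (Remark 2).
* If $s=n+1$, convergence of the whole sequence fails on an open set of strongly monotone problems and starting points (Theorem 11).
* If $s\ge n+2$, all three conclusions fail on such open sets, with R-orders arbitrarily close to one (Theorem 11). For $s>n+2$ we impose the parameter condition (16).
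* Runs converging to a solution at the apex with multipliers bounded away from zero have order greater than one, and order at least two if $s=n+1$ (Theorem 12).

In particular, every pentagonal cone in $R^3$ carries slow examples for every admissible choice of parameters.

The proof rescales the iteration at the apex, finds a periodic orbit of the limit system, and uses $F''$ to make it attracting. Oscillating dual estimates are known for affine scaling [10], and periodic orbits of rescaled iterations have been used for cyclic steepest descent [11]. The stabilization adapts the idea of deadbeat feedback from control theory [12].

Section 2 introduces the equations and their limit. Section 3 recalls the algorithm and estimates one step. Section 4 constructs attracting cycles, Section 5 proves the main theorems, and Section 6 concludes.

We use the following notation. The rows of $A$ are $a_i^T$, and $A_J$ consists of the rows with $i\in J$. The complement of $J$ in $\{1,\dots,s\}$ is $\bar J$. The unit sphere of $R^n$ is $\mathbb S$, and $\|\cdot\|_{C^2}$ is the uniform $C^2$ norm on $R^n$. The letters $c,C$ denote positive constants that may change from line to line. The R-order of $x^k\to x^*$ is $\liminf_k|\log\|x^k-x^*\||^{1/k}$.

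## 2. Preliminaries

We take no equality constraints in $\mathcal K$, and we assume the following throughout.

**Assumption 1.** We have $s\ge n\ge3$, the cone $\mathcal K$ has nonempty interior, no inequality $a_i^Tu\ge0$ is redundant, and any $n$ rows of $A$ are linearly independent.

For $\mu>0$, the smoothing function of [1, 3] can be written as
$$\phi(\mu,a,b)=\min_{\|\zeta\|\le1}\Big\{a+b-\zeta_1a-\zeta_2b-\frac\mu2(1-\|\zeta\|^2)\Big\}.$$
It is concave, positively homogeneous, and Lipschitz, and $\phi(\mu,a,b)\le a$. Put $\rho=\sqrt{a^2+b^2}$ and $\bar\rho=\max\{\rho,\mu\}$. Then $\phi=a+b-\rho$ for $\rho\ge\mu$, and
$$\phi_a=1-\frac a{\bar\rho},\qquad \phi_b=1-\frac b{\bar\rho},\qquad \phi_\mu=-\frac12\Big(1-\frac{\rho^2}{\bar\rho^2}\Big).$$
For $b\ne0$ it follows that
$$\phi_a\ge\frac{b^2}{2\rho^2},\qquad 0\le\phi_b\le2,\qquad 0\le-\phi_\mu\le\phi_a.\tag{2}$$

It is convenient to allow a scale factor $R\ge1$. For the problem $(RF,RG)$, write the multiplier as $R\lambda$ and put $m=\mu/R$. With $z=(\mu,x,\lambda)$, the system of [1] is
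$$H(z)=\begin{pmatrix}e^\mu-1\\ \big(R\,\phi(m,\lambda_i,a_i^TF(x))\big)_{i=1}^s\\ R\,(G(x)-A^T\lambda)\end{pmatrix}=0.\tag{3}$$
The theorems are stated for $R=1$.

**Remark 2.** Suppose that $M=G'F'^{-1}$ is positive definite at a solution, and that $s=n$ or $F(x^*)\ne0$. Then the active rows are independent. A null vector of an element of $\partial H$ has $d\mu=0$ and $d\lambda_i\,a_i^Tdu\le0$, where $du=F'dx$. Hence $du^TM\,du=d\lambda^TA\,du\le0$ and $du=0$. Since $d\lambda$ is supported on the active rows, it also vanishes. Thus the nonsingularity assumption holds.

In contrast, if $s>n$, $F(x)=0$, and all $\lambda_i>m$, then $\phi_a=0$ in every row and $H'(z)$ is singular. Lemmas 1(iii) and 3(ii) of [1] overlook this case. We do not use them, and we verify nonsingularity directly along our examples.

We now define the limit of the Newton equation at the apex. Fix $q\in R^n$ and an index set $J$ with $|J|>n$, and let $L=\ker A_J^T$. For $u\ne0$ and $\lambda\in R^J_{++}$, consider the system
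$$A_JU+WT=0,\qquad A_J^TT=q,\qquad W=\operatorname{diag}\Big(\frac{(a_i^Tu)^2}{2\lambda_i^2}\Big).\tag{4}$$

**Lemma 3.** *The matrix $W$ is positive definite on $L$, and (4) has a unique solution $(U,T)$. This solution is smooth in $(u,\lambda)$, and $U,T$ are homogeneous in $u$ of degrees 2 and 0. The vector $T$ is characterized by $A_J^TT=q$ and $WT\perp L$.*

*The partial derivatives $T_u,T_\lambda$ take values in $L$. For $\xi\in L$, $y\in R^n$, and $D=\operatorname{diag}(T_i/\lambda_i)$,*
$$\xi^TWT_uy=-\sum_{i\in J}\xi_i(a_i^Tu)(a_i^Ty)\frac{T_i}{\lambda_i^2},\tag{5}$$
$$A_JU_\lambda\xi+WT_\lambda\xi=2WD\xi.\tag{6}$$
*If $T>0$, then $T_\lambda|_L$ is invertible.*

*Proof.* At most $n-1$ diagonal entries of $W$ vanish, whereas a nonzero vector of $L$ has at least $n+1$ nonzero entries. This gives positive definiteness. Since $A_J$ is injective with range $L^\perp$, the claims about (4) follow. Differentiating (4) gives (5) and (6). If $T>0$, then $\xi^TWT_\lambda\xi=2\xi^TWD\xi>0$ for $0\ne\xi\in L$. ∎

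## 3. Algorithm and One-Step Estimates

Let $\theta=\|H\|^2$. The method of [1] is as follows.

**Algorithm 4.**

*Step 1.* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $\mu_0>0$ with $\kappa:=\gamma\mu_0<1/2$. Take $z^0=(\mu_0,x^0,\lambda^0)$ and $k=0$.

*Step 2.* Stop if $H(z^k)=0$. Otherwise solve
$$H(z^k)+H'(z^k)\Delta z^k=\big(\kappa e^{\mu_k}\min\{1,\theta(z^k)\},\,0,\,0\big).$$

*Step 3.* Let $\tau_k$ be the largest $\tau\in\{1,\delta,\delta^2,\dots\}$ with
$$\theta(z^k+\tau\Delta z^k)\le\big(1-2\sigma(1-2\kappa)\tau\big)\theta(z^k).$$

*Step 4.* Put $z^{k+1}=z^k+\tau_k\Delta z^k$, increase $k$, and return to Step 2.

Put $\chi=(1-2\sigma(1-2\kappa))^{1/2}$. By convexity of the square, $\tau$ passes the test in Step 3 whenever
$$\|H(z+\tau\Delta z)\|\le(1-\tau+\tau\chi)\|H(z)\|.\tag{7}$$

Write $u=F(x)$, $u^+=u+F'(x)\Delta x$, $\lambda^+=\lambda+\Delta\lambda$, $\mu^+=\mu+\Delta\mu$, and $m^+=\mu^+/R$. Let $\psi(\mu)=\mu-1+e^{-\mu}$. By Euler's identity for $\phi$, Step 2 is equivalent to
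$$\begin{aligned}
&\mu^+=\psi(\mu)+\kappa\min\{1,\theta(z)\},\\
&\phi_\mu m^++\phi_a\lambda_i^++\phi_b\,a_i^Tu^+=0\qquad(1\le i\le s),\\
&G(x)+G'(x)F'(x)^{-1}(u^+-u)=A^T\lambda^+,
\end{aligned}\tag{8}$$
where the derivatives of $\phi$ are taken at $(m,\lambda_i,a_i^Tu)$.

**Lemma 5.** *Fix $J$, $q$, $c_0>0$, and a compact set $\Sigma\subset\mathbb S\times R^J_{++}$ on which $a_i^Tu\ne0$ for all $i\in\bar J$. Suppose that $F'^{-1},G',F'',G''$ obey fixed bounds on a ball of fixed radius about $x$. Let $u=F(x)\ne0$ and $(u/\|u\|,\lambda_J)\in\Sigma$, and let*
$$\varepsilon:=\|u\|+\|G(x)-q\|+\|\lambda_{\bar J}\|+m+m^+$$
*be sufficiently small. Then $H'(z)$ is nonsingular and $\|H(z)\|\ge cR(\|u\|+m)$. For $\tau\in(0,1]$,*
$$\begin{gathered}
u^+=U(u,\lambda_J)+O(\varepsilon\|u\|^2),\qquad \lambda_J^+=T(u,\lambda_J)+O(\varepsilon),\\
|\lambda_i^+|\le m^++C(\|u\|^2+\lambda_i^2)\quad(i\in\bar J),\\
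F(x+\tau\Delta x)=(1-\tau)u+O(\|u\|^2).
\end{gathered}\tag{9}$$
*If also $\lambda_J+\tau\Delta\lambda_J\ge c_0$ componentwise, then*
$$\begin{aligned}\|H(z+\tau\Delta z)\|\le{}&(1-\tau)\|H(z)\|+\tau\sqrt{1+|\bar J|/4}\;(e^{\mu^+}-1)\\&+CR(\|u\|^2+\|\lambda_{\bar J}\|^2).\end{aligned}\tag{10}$$
*All constants are independent of $R$.*

*Proof.* For $i\in J$ we have $\lambda_i>m$. Hence $\phi_\mu=0$ and
$$\frac{\phi_a}{\phi_b}=\frac{(a_i^Tu)^2}{(\rho+\lambda_i)(\rho-a_i^Tu)}=W_{ii}\,(1+O(\|u\|)).$$
For $i\in\bar J$, (2) and (8) give
$$\lambda_i^+=\nu_i-\frac{\phi_b}{\phi_a}a_i^Tu^+,\qquad 0\le\nu_i\le m^+,\qquad \frac{\phi_b}{\phi_a}\|u\|^2=O(\|u\|^2+\lambda_i^2).$$
Eliminate $\lambda^+_{\bar J}$ from (8), and use $u^+/\|u\|^2$ and $\lambda_J^+$ as unknowns. The resulting linear system differs by $O(\varepsilon)$ from (4) at $(u/\|u\|,\lambda_J)$, which is uniformly nonsingular on $\Sigma$. This proves nonsingularity, $\Delta x=O(\|u\|)$, and (9).

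For $a$ bounded below by a positive constant and small $m,b$, we have $\phi(m,a,b)=b+O(b^2)$. Since $A_J$ is injective and $e^\mu-1\ge Rm$, the lower bound on $\|H(z)\|$ follows. The same expansion shows that the step multiplies the components of $H$ indexed by $J$ by $1-\tau$, up to $O(R\|u\|^2)$. By Taylor's formula, this also holds for the last block of (3).

For $i\in\bar J$, put $\zeta=(m,\lambda_i,a_i^Tu)$ and $\zeta^+=(m^+,\lambda_i^+,a_i^Tu^+)$. Concavity and (8) give
$$\tau\phi(\zeta^+)\le\phi\big((1-\tau)\zeta+\tau\zeta^+\big)-(1-\tau)\phi(\zeta)\le0.$$
Since $\phi(m^+,\nu_i,0)=-(m^+-\nu_i)^2/(2m^+)$, we have
$$|\phi(\zeta^+)|\le m^+/2+O(\|u\|^2+\lambda_i^2).$$
Replacing $(1-\tau)u+\tau u^+$ by $F(x+\tau\Delta x)$ costs $O(\|u\|^2)$. Convexity of $e^\mu$ and the inequality $Rm^+\le e^{\mu^+}-1$ now give (10). ∎

The next lemma allows us to treat every admissible $\mu_0$.

**Lemma 6.** *Let $\omega_1>\sqrt{2\kappa}$. There are $\bar\mu,c,k_0$, depending only on $\omega_1$ and the parameters of Algorithm 4, with the following property. If $\tau_j\ge\delta$ for all $j<k$, then $\mu_k\le\bar\mu$ and $c\mu_k^2\le\mu_k^+\le\bar\mu$. If also $k\ge k_0$, then*
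$$e^{\mu_k^+}-1\le\omega_1\|H(z^k)\|.\tag{11}$$

*Proof.* Let $\mu_\infty=-\log(1-\kappa)$ and $\bar\mu=\max\{\mu_0,\mu_\infty\}$. We have $\psi(\mu_\infty)+\kappa=\mu_\infty$. On $[0,\bar\mu]$ we have $\psi(\mu)\ge c\mu^2$ and $0\le\psi'\le1-e^{-\bar\mu}$. This gives the first assertion, together with
$$\mu_k\le\mu_\infty+\bar\mu(1-\delta e^{-\bar\mu})^k.$$

Put $\omega=\sqrt{2\kappa}$, $y=e^\mu-1$, and $h=\min\{1,\|H\|\}$. First let $\mu\le\mu_\infty$, so that $y\le2\kappa<1$ and $y\le h$. Then $\psi\le y^2/2\le\kappa y$. Also, $\psi=\log(1+y)-y/(1+y)$ is convex in $y\in[0,1]$, so $\psi\le(\log2-\frac12)y$. Therefore
$$\mu^+=\psi+\kappa h^2\le h\min\Big\{\omega^2,\ \frac{\omega^2}2+\log2-\frac12\Big\}\le h\log(1+\omega).$$
For $\omega\le1/2$, the last inequality uses the first entry of the minimum. For $\omega\in[1/2,1]$ it uses the second, and by concavity of $\log(1+\omega)-\omega^2/2$ it suffices to check the endpoints. Hence $e^{\mu^+}-1\le(1+\omega)^h-1\le\omega h$.

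If $\mu\ge\mu_\infty$, then $h\in[e^{\mu_\infty}-1,1]$. For these $h$, the quotient $(e^{\psi(\mu)+\kappa h^2}-1)/h$ is at most $\omega$ at $\mu=\mu_\infty$. By uniform continuity it is at most $\omega_1$ for $\mu$ near $\mu_\infty$. ∎

## 4. Attracting Cycles of the Limit System

**Definition 7.** An *$N$-cycle* consists of a set $J$ with $|J|\in\{n+1,n+2\}$, a vector $q$, directions $\bar u,\hat u\in\mathbb S$, and vectors $\ell^0,\dots,\ell^{N+1}\in R^J_{++}$ with $A_J^T\ell^j=q$, such that:

* (C1) for $j<N$, $T(\bar u,\ell^j)$ has a negative entry and $\ell^{j+1}=(1-\delta)\ell^j+\delta T(\bar u,\ell^j)$;
* (C2) $T(\bar u,\ell^N)=\ell^{N+1}$ and $T(\hat u,\ell^{N+1})=\ell^0\ne\ell^{N+1}$;
* (C3) $a_i^T\bar u\ne0$ and $a_i^T\hat u\ne0$ for $i\in\bar J$;
* (C4) at $(\hat u,\ell^{N+1})$, the map $T_u$ is onto $L$, $T_u\bar u\ne0$, and $U_\lambda\xi\notin\operatorname{span}\{\bar u\}$ for all $0\ne\xi\in L$.

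These conditions are unaffected by positive rescaling of $\bar u$ and $\hat u$, so we need not normalize them during the construction.

We begin with a geometric lemma. For $J=\{1,\dots,n+2\}$, put $\mathcal I=\{3,\dots,n+2\}$ and write
$$a_1=\sum_{i\in\mathcal I}\alpha_ia_i,\qquad a_2=\sum_{i\in\mathcal I}\beta_ia_i.$$
Then $L$ has the basis $\xi^1=(1,0,-\alpha)$, $\xi^2=(0,1,-\beta)$.

**Lemma 8.** *Let $s\ge n+2$. After renumbering the rows, there are $\bar u,\bar p,\bar r\in R^n$ for which $v=A\bar u$, $p=A\bar p$, $r=A\bar r$ have the following properties. We have $v_2=p_2=r_1=r_2=0$, all other entries of $v$ and $r$ are nonzero, and $p_i>0$ for $i\in J\setminus\{2\}$. Moreover:*

* *(a) $\sum_{\mathcal I}\alpha_i\beta_i\,p_i^2/v_i^2<0$;*
* *(b) $\sum_{\mathcal I}\alpha_i\,p_ir_i^2/v_i^2>0$ and $\sum_{\mathcal I}\beta_i\,p_ir_i^2/v_i^2>0$;*
* *(c) $\big(v_i^5/(p_i^2r_i^2)\big)_{i\in\mathcal I}\notin\operatorname{span}\{\alpha,\beta\}$.*

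*Proof.* Take any $n+2$ rows, and let $\mathcal K_J=\{u\mid A_Ju\ge0\}$. Below, $\eta>0$ is small.

Suppose that $n=3$. Number the five facets of $\mathcal K_J$ in the cyclic order $4,1,3,2,5$. Their normals generate a cone over a convex pentagon, so $\alpha_3,\alpha_4>0>\alpha_5$ and $\beta_3,\beta_5>0>\beta_4$. Let $d$ generate the edge common to facets 2 and 3, and choose $d'$ with $a_2^Td'=0$ and $a_3^Td'=1$. Put
$$\bar u=d+\eta^3d',\qquad \bar p=d+\eta^4d',$$
and let $\bar r\ne0$ be orthogonal to $a_1,a_2$. The sum in (a) tends to $\alpha_4\beta_4+\alpha_5\beta_5<0$. In (b), the terms with $i=3$ tend to $+\infty$ and the others stay bounded.

Suppose that $n\ge4$. An extreme ray of $\mathcal K_J$ has exactly three positive slacks in $J$, say $d_1,d_2,d_3$. Thus $\sum_{j\le3}d_j\xi_j=0$ on $L$. Any two coordinates are independent linear functions on $L$. Hence $\xi_4=\sum_{j\le3}c_jd_j\xi_j$ on $L$, where the $c_j$ are distinct and may be shifted by a common constant. Renumber so that $c_3$ is their median, and shift it to zero. Comparing with $\xi_i=-\alpha_i\xi_1-\beta_i\xi_2$ gives
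$$\alpha_3>0,\qquad\beta_3>0,\qquad\alpha_4\beta_4<0.$$

Fix $\bar p$ in the relative interior of facet 2 of $\mathcal K_J$. Let $\bar u$ tend to a vector annihilated by exactly the rows $2,3,4$ of $A$, with $v_2=0$, $v_3=\eta$, $v_4=\eta^2$. Let $\bar r$ tend to a vector annihilated by exactly the rows $1,2,4$, with $r_1=r_2=0$, $r_4=\eta^2$. These choices are possible because any four rows are independent. The term $i=4$ dominates (a), and the terms $i=3$ dominate (b).

In both cases, all the properties except (c) now hold for small $\eta$, and they persist when $\bar u$ is perturbed within $a_2^\perp$. If (c) failed for all these perturbations, then $v_3^5,v_4^5,v_5^5$ would satisfy a fixed nontrivial linear relation on $a_2^\perp$. But $v_3,v_4,v_5$ are pairwise nonproportional linear forms on that space, so their fifth powers are independent. ∎

**Lemma 9.** *If $s\ge n+2$, an $N$-cycle with $|J|=n+2$ exists for every $N\ge0$. If $s=n+1$, a $0$-cycle exists.*

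*Proof.* First let $s\ge n+2$, and use Lemma 8. For $i\in\mathcal I$ put $\lambda_i^*=v_i^2/(2p_i)$ and $w_i=2p_i^2/v_i^2$. For small $\varepsilon>0$, let
$$q=\sum_{\mathcal I}\lambda_i^*a_i-\varepsilon a_2.$$
The solutions of $A_J^T\lambda=q$ have coordinates $(X,Y)$ given by
$$\lambda_1=\varepsilon X,\qquad \lambda_2=\varepsilon Y,\qquad \lambda_i=\lambda_i^*-\varepsilon\big(\alpha_iX+\beta_i(Y+1)\big)\quad(i\in\mathcal I).$$
The estimates below are uniform for $(X,Y)$ in compact subsets of $R^2_{++}$.

*The short steps.* At $(\bar u,\lambda)$, system (4) consists of $A_J^TT=q$ and
$$T_1=-\frac{2\varepsilon^2X^2}{v_1^2}a_1^TU,\qquad a_2^TU=0,\qquad a_i^TU=-\frac{v_i^2T_i}{2\lambda_i^2}\quad(i\in\mathcal I).$$
This system extends smoothly to $\varepsilon=0$ and is nonsingular there. Indeed, a solution of the homogeneous system has $T_1=0$ and $0=T^TA_JU=-\sum_{\mathcal I}w_iT_i^2$, which forces $T=0$ and $U=0$. The solution at $\varepsilon=0$ is $U=-\bar p$, $T=(0,0,\lambda^*)$. Thus $T$ has bounded coordinates $(X^+,Y^+)$, and
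$$X^+=2\varepsilon X^2\big(p_1+O(\varepsilon)\big)/v_1^2>0.\tag{12}$$

The equation $a_2^TU=0$ says that $\sum_{\mathcal I}\beta_iv_i^2T_i/(2\lambda_i^2)=0$. Its term of order zero in $\varepsilon$ is $p_2=0$. Its term of order one gives
$$\sum_{\mathcal I}\beta_iw_i\big[2\alpha_iX+2\beta_i(Y+1)-\beta_i(Y^++1)\big]=O(\varepsilon).$$
Put $b=-\sum w_i\alpha_i\beta_i/\sum w_i\beta_i^2$, which is positive by (a), and let $Z=Y+1-bX$. Then
$$Y^+=2Z-1+O(\varepsilon).\tag{13}$$
Consequently, the step in (C1) maps $(X,Z)$ to $((1-\delta)X,(1+\delta)Z)+O(\varepsilon)$.

Define $\ell^0$ by
$$X_0=\frac2{b(1-\delta)^N},\qquad Z_0=\frac12(1+\delta)^{1/2-N},$$
and generate $\ell^1,\dots,\ell^N$ by that step. For $j\le N$ we obtain
$$Y_j\ge1+Z_0+O(\varepsilon),\qquad Y_j^+=(1+\delta)^{j+1/2-N}-1+O(\varepsilon).$$
So these vectors are positive and (C1) holds. The vector $\ell^{N+1}:=T(\bar u,\ell^N)$ is also positive. By (12), its first entry has exact order $\varepsilon^2$, and its $Y$-coordinate tends to $\sqrt{1+\delta}-1\in(0,1)$. In particular, $\ell^{N+1}\ne\ell^0$.

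*The return step.* Write $\lambda=\ell^{N+1}$ and $\pi_i(u)=(a_i^Tu)^2\ell_i^0/(2\lambda_i^2)$. By Lemma 3, $T(u,\lambda)=\ell^0$ if and only if
$$\pi_1=\sum_{\mathcal I}\alpha_i\pi_i,\qquad \pi_2=\sum_{\mathcal I}\beta_i\pi_i.\tag{14}$$
Fix $d^1,d^2\in R^n$ such that $(a_i^Td^j)_{i,j\le2}$ is the identity matrix, and put
$$u(t)=\bar r+\sum_{j=1}^2t_j\lambda_j\sqrt{2/\ell_j^0}\;d^j.$$
Then $\pi_j(u(t))=t_j^2$ for $j=1,2$. The factors $\lambda_j\sqrt{2/\ell^0_j}$ tend to zero. Hence, for $i\in\mathcal I$, the function $\pi_i(u(t))$ tends to the constant $p_ir_i^2/v_i^2$, locally in $C^1$.

By (b), the limit of (14) has a positive solution $t$ with nonsingular Jacobian. For small $\varepsilon$, (14) therefore has a nearby solution with nonsingular Jacobian. Let $\hat u=u(t)$ for this solution. Then (C2) and (C3) hold, and no entry of $A\hat u$ vanishes.

*Condition (C4).* By (5), if $T_uy=0$, then the derivative of the equations (14) annihilates $y$. Thus $T_u$ is injective on $\operatorname{span}\{d^1,d^2\}$, and so it is onto $L$.

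Next take $\xi=\xi^1$ and $y=\bar u$ in (5). The summand with $i=1$ equals $2t_1^2v_1/(a_1^T\hat u)$ and tends to infinity in modulus. The other summands are bounded, so $T_u\bar u\ne0$.

Finally, put $S=A_J^TW^{-1}A_J$. By (6),
$$SU_\lambda\xi=2A_J^T(D-I)\xi\qquad(\xi\in L).$$
As $\varepsilon\to0$, we have $D_{11}\to\infty$, the entry $D_{22}$ tends to a limit greater than 1, and $D_{ii}\to1$ on $\mathcal I$. Also $W_{jj}=t_j^2/\ell_j^0\to\infty$ for $j=1,2$. Therefore
$$\frac{SU_\lambda\xi^j}{2(D_{jj}-1)}\to a_j\quad(j=1,2),\qquad S\bar u\to\sum_{\mathcal I}\frac{v_i^5}{2p_i^2r_i^2}a_i.$$
The three limits are independent by (c). Hence $U_\lambda\xi^1,U_\lambda\xi^2,\bar u$ are independent for small $\varepsilon$, which completes (C4).

*The case $s=n+1$.* Here $J=\{1,\dots,s\}$, and $L$ is spanned by a vector $\xi$ without zero entries. It has at least two entries of each sign, since $\mathcal K$ has nonempty interior and no redundant inequality. Choose $\ell^0>0$ and $\ell^1=\ell^0+\varepsilon\xi>0$ with $\varepsilon>0$, and put $q=A^T\ell^0$. For $j=0,1$, we have $T(u,\ell^j)=\ell^{1-j}$ exactly when
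$$P_j(u):=\sum_i\xi_i(a_i^Tu)^2\,\ell_i^{1-j}/(\ell_i^j)^2=0.$$
Both quadratic forms are indefinite, because $Au$ can be supported on any two given indices.

Let $\hat u$ be a zero of $P_1$ with $P_1'(\hat u)\ne0$. At $(\hat u,\ell^1)$ we then have $T_u\ne0$ by (5). If $U_\lambda\xi=0$, then (6) makes $D_{ii}$ constant over the indices with $a_i^T\hat u\ne0$. This is impossible: both signs of $\xi_i$ occur among these indices, and $D_{ii}-1=-\varepsilon\xi_i/\ell_i^1$.

The zero set of an indefinite form in $n\ge3$ variables is not contained in the union of a hyperplane and a line. We may therefore choose a zero $\bar u$ of $P_0$ outside $\ker T_u\cup\operatorname{span}\{U_\lambda\xi\}$. This gives a $0$-cycle. ∎

Given an $N$-cycle and a symmetric bilinear map $Q:R^n\times R^n\to R^n$, define maps near the points of the cycle in $\mathbb S\times R^J_{++}$ by
$$\Psi_j(u,\lambda)=\begin{cases}\big(u,\ (1-\delta)\lambda+\delta T\big),&0\le j<N,\\[1mm] \Big(\dfrac{U+Q[u,u]}{\|U+Q[u,u]\|},\ T\Big),&j=N,N+1.\end{cases}$$

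**Lemma 10.** *For every $N$-cycle there is a $Q$ such that*
$$U(\bar u,\ell^N)+Q[\bar u,\bar u]=\hat u,\qquad U(\hat u,\ell^{N+1})+Q[\hat u,\hat u]=\bar u,\tag{15}$$
*and $\Psi=\Psi_{N+1}\circ\dots\circ\Psi_0$ has a nilpotent derivative at its fixed point $(\bar u,\ell^0)$.*

*Proof.* All derivatives of $U,T$ written below are taken at $(\hat u,\ell^{N+1})$. Since $T_u\hat u=0\ne T_u\bar u$, the two directions are independent. Write $R^n=\operatorname{span}\{\bar u,\hat u\}\oplus E$, and use (15) to define $Q[\bar u,\bar u]$ and $Q[\hat u,\hat u]$. We identify the tangent space of $\mathbb S$ at $u$ with $R^n/\operatorname{span}\{u\}$.

By Lemma 3 and (C4), the map
$$B=U_\lambda(T_\lambda|_L)^{-1}:L\to R^n/\operatorname{span}\{\bar u\}$$
is well defined and injective. Require that
$$2Q[\hat u,y]\equiv BT_uy-U_uy\pmod{\bar u}\qquad(y\in R^n).$$
For $y=\hat u$ this agrees with (15), because $T_u\hat u=0$ and $U_u\hat u=2U$. With this choice, $\Psi_{N+1}'$ sends $(y,\xi)$, for $\xi\in L$, to $(B\xi',\xi')$, where $\xi'=T_uy+T_\lambda\xi$.

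The second component of $\Psi_N'$ takes values in $L$. Hence the range of $\Psi'$ lies in the graph $\{(B\xi,\xi)\mid\xi\in L\}$. On this graph, $\Psi'$ induces a linear map $M:L\to L$, and it suffices to make $M$ nilpotent.

Write $B\xi\equiv f(\xi)\hat u+g(\xi)$ with $g(\xi)\in E$. We are still free to add a multiple of $\bar u$ to $Q[\bar u,\hat u]$, and to choose $Q[\bar u,\cdot]$ arbitrarily on $E$. These choices affect only $\Psi_N'$. Since $T_u$ is onto $L$, they realize every map of the form
$$M\xi=M_0\xi+t\,f(\xi)\,T_u\bar u+\Gamma g(\xi),$$
where $M_0$ is fixed, $t$ is real, and $\Gamma:E\to L$ is linear.

If $g$ is injective, choose $\Gamma$ so that $M=0$. Otherwise, injectivity of $B$ shows that $\ker g=\operatorname{span}\{\xi\}$ with $f(\xi)\ne0$. As $t$ varies, $M\xi$ runs over an affine line. Choose $t$ so that $\xi'=M\xi$ is either zero or not parallel to $\xi$. In the first case, choose $\Gamma$ so that $M=0$. In the second, $g(\xi')\ne0$, and we choose $\Gamma$ so that $M\xi'=0$. Since $\dim L\le2$, we obtain $M^2=0$. ∎

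## 5. The Order of Convergence

We impose the parameter condition
$$(s-n-2)\,\kappa<2(1-2\sigma)(1-2\kappa).\tag{16}$$
It is automatic for $s\le n+2$. For larger $s$ it is an upper bound on $\kappa=\gamma\mu_0$ that does not depend on $N$.

**Theorem 11.** *Let Assumption 1 and (16) hold. Let either $s\ge n+2$ and $N\ge0$, or $s=n+1$ and $N=0$. There exist a $C^\infty$ map $F_*$, equal to the identity outside a compact set and satisfying $\|F_*'-I\|\le1/2$, a vector $q_*$, a number $\varepsilon_*>0$, and a nonempty open set $\mathcal U\subset R^{n+s}$ with the following property. If $F,G$ are $C^2$ and*
$$\|F-F_*\|_{C^2}<\varepsilon_*,\qquad \|G-F_*-q_*\|_{C^2}<\varepsilon_*,\qquad (x^0,\lambda^0)\in\mathcal U,$$
*then the following statements hold for Algorithm 4.*

* *(i) The GCP is strongly monotone and has a unique solution $x^*$. Every $H'(z^k)$ is nonsingular, $H(z^k)\to0$, $x^k\to x^*$, and $F(x^*)=0$.*
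* *(ii) We have $\tau_k=\delta$ if $k\bmod(N+2)<N$, and $\tau_k=1$ otherwise.*
* *(iii) The sequence $\lambda^k$ is bounded and does not converge. If $s\le n+2$, its entries are positive and bounded away from zero.*
* *(iv) Along the iterations with $\tau_k=\delta$, the ratio $\|x^{k+1}-x^*\|/\|x^k-x^*\|$ tends to $1-\delta$. For all large $k$,*
$$c\,4^{k/(N+2)}\le-\log\|x^k-x^*\|\le C\,4^{k/(N+2)}.$$
*In particular, the R-order is exactly $4^{1/(N+2)}$.*

*Proof.* Take the cycle of Lemma 9 and the map $Q$ of Lemma 10. By cutting off the quadratic term in a small ball, we obtain a smooth $F_0$ that equals $x+Q[x,x]$ near zero, equals $x$ outside a compact set, and satisfies $\|F_0'-I\|\le1/2$.

*Trapping sets.* By Lemma 10, $\Psi$ is a contraction near its fixed point, in a suitable local norm. So there are arbitrarily small compact neighborhoods $\Sigma_0$ of $(\bar u,\ell^0)$ with $\Psi(\Sigma_0)\subset\operatorname{int}\Sigma_0$. Enlarging the intermediate images slightly, in reverse order, gives compact sets with
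$$\Psi_j(\Sigma_j)\subset\operatorname{int}\Sigma_{j+1}\quad(0\le j\le N+1),\qquad \Sigma_{N+2}=\Sigma_0.\tag{17}$$
We take these sets so small that:

* $a_i^Tu\ne0$ on all of them, for $i\in\bar J$;
* $\min_iT_i<0$ on $\Sigma_j$ for $j<N$;
* $\|U+Q[u,u]\|\ge1/2$ on $\Sigma_N\cup\Sigma_{N+1}$;
* the $\lambda$-projections of $\Sigma_0$ and $\Sigma_{N+1}$ are disjoint.

*Choice of constants.* By (16), we can fix $\omega_1>\sqrt{2\kappa}$ with
$$\omega_1\sqrt{1+|\bar J|/4}<\chi.\tag{18}$$
We choose a small $\eta>0$, then a small $\varepsilon_1\le\eta^2$, and then a large $R$. The constants $c,C$ in the induction below are independent of these choices.

Let $(F,G)$ be within $\varepsilon_1$ of $(F_0,F_0+q)$ in the $C^2$ norm, and apply the algorithm to (3). Write $u^k=F(x^k)$, and suppose that
$$\begin{gathered}\varepsilon_1/2<\|u^0\|<\varepsilon_1,\qquad (u^0/\|u^0\|,\lambda_J^0)\in\operatorname{int}\Sigma_0,\\ \|\lambda_J^0-\ell^0\|<\varepsilon_1,\qquad |\lambda_i^0|<\eta\|u^0\|^{1/2}\quad(i\in\bar J).\end{gathered}\tag{19}$$
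With $j=k\bmod(N+2)$, we prove (ii) by induction, together with
$$\begin{gathered}0<\|u^k\|\le\varepsilon_1,\qquad (u^k/\|u^k\|,\lambda_J^k)\in\Sigma_j,\\ |\lambda_i^k|\le2m_k+\eta\|u^k\|^{1/2}\quad(i\in\bar J).\end{gathered}\tag{20}$$
Assume (20) at iteration $k$ and drop the index $k$. Put $\varepsilon_2=\varepsilon_1^{1/2}+1/R$. We have $x=O(\varepsilon_1)$, and Lemma 6 gives $m,m^+=O(1/R)$. Thus Lemma 5 applies with $\varepsilon=O(\varepsilon_2)$. Moreover,
$$\|u\|^2+\|\lambda_{\bar J}\|^2\le C(m^2+\eta^2\|u\|).\tag{21}$$

*The prescribed step preserves (20).* Let $\tau$ be the step claimed in (ii), and mark the resulting quantities by a tilde. If $\tau=\delta$, then $\tilde u=(1-\delta)u+O(\|u\|^2)$. If $\tau=1$, we use $\Delta x=-u+O(\varepsilon_1\|u\|)$ and $F''=2Q+O(\varepsilon_1)$ along the step to obtain
$$\tilde u=U(u,\lambda_J)+Q[u,u]+O(\varepsilon_2\|u\|^2).$$
In both cases, $c\|u\|^2\le\|\tilde u\|\le\|u\|$, and $(\tilde u/\|\tilde u\|,\tilde\lambda_J)$ is within $O(\varepsilon_2)$ of $\Psi_j(u/\|u\|,\lambda_J)$. By (17), it belongs to $\Sigma_{j+1}$.

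Lemma 6 gives $m^+\ge cRm^2$. So, for large $R$ and $i\in\bar J$, (9) and (21) imply $|\lambda_i^+|\le2m^++C\eta^2\|u\|$. Hence
$$|\tilde\lambda_i|\le2\tilde m+(1-\tau)\eta\|u\|^{1/2}+C\eta^2\|u\|\le2\tilde m+\eta\|\tilde u\|^{1/2}.$$
For $\tau=1$, the last inequality uses $\|\tilde u\|\ge c\|u\|^2$ and the smallness of $\eta$. For $\tau=\delta$, it uses $\sqrt{1-\delta}>1-\delta$.

*The prescribed step passes the test.* Inequality (11) holds for $k\ge k_0$. For $k<k_0$, the bounds $\|u^0\|>\varepsilon_1/2$ and $\|\tilde u\|\ge c\|u\|^2$ give a positive lower bound on $\|u^k\|$ that is independent of $R$. Since $\|H\|\ge cR\|u\|$ and $\mu^+\le\bar\mu$, inequality (11) also holds for these $k$ when $R$ is large.

By (21) and $\|H\|\ge cR(\|u\|+m)$, the last term of (10) is at most $C(m+\eta^2)\|H\|$. Since $\tau\ge\delta$, inequalities (10), (11), and (18) imply (7).

*The unit step fails for $j<N$.* By (9), some $i\in J$ has $\lambda_i^+\le-c$. Since $\phi(m,a,b)\le a$, we get $\|H(z+\Delta z)\|\ge cR$. On the other hand, (19) gives
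$$\|H(z)\|\le\|H(z^0)\|\le CR\varepsilon_2<cR.$$
Thus the unit step is rejected, and the induction is complete.

*Conclusions.* Since $\tau_k\ge\delta$, Step 3 gives $H(z^k)\to0$. Therefore $u^k\to0$, and $x^k$ tends to $x^*=F^{-1}(0)$, which solves (1). For small $\varepsilon_1$, the map $F$ is a diffeomorphism and $G'F'^{-1}$ is uniformly close to $I$. So the problem is strongly monotone and its solution is unique. This proves (i). Assertion (iii) follows from (20) and the choice of the sets $\Sigma_j$.

The ratio in (iv) follows from (9) and the differentiability of $F^{-1}$. The numbers $b_k=-\log\|u^k\|$ tend to infinity. They satisfy $b_{k+1}=b_k+O(1)$ at short steps and $b_{k+1}=2b_k+O(1)$ at unit steps. Hence $b_{k+N+2}=4b_k+O(1)$, which proves the rest of (iv).

Conditions (19) are open in $(F,G,x^0,\lambda^0)$. They hold for $(F_0,F_0+q)$ at $x^0=F_0^{-1}(3\varepsilon_1\bar u/4)$, $\lambda_J^0=\ell^0$, $\lambda_{\bar J}^0=0$, and thus on a product of neighborhoods. Finally, the algorithm is invariant under linear changes of $x$. Undoing the scaling gives the theorem with $F_*(x)=RF_0(x/R)$ and $q_*=Rq$. ∎

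For $s=n+2$, the slow runs just constructed have multipliers bounded away from zero. The next theorem shows that, among such runs, the order cannot be lowered to one and the number of facets cannot be reduced.

**Theorem 12.** *Let Assumption 1 hold with $s>n$, and let $F,G$ be $C^2$. Suppose that Algorithm 4 generates a sequence with every $H'(z^k)$ nonsingular, $H(z^k)\to0$, and $x^k\to x^*$. Suppose also that $F(x^*)=0$, that $F'(x^*)$ is nonsingular, and that $\liminf_k\min_i\lambda_i^k>0$.*

* *(i) There is an integer $P$ such that, eventually, any $P$ consecutive iterations contain a unit step. The R-order of $x^k$ is at least $2^{1/P}>1$.*
* *(ii) If $s=n+1$, then $\tau_k=1$ for all large $k$, and $x^k$ converges Q-quadratically.*

*Proof.* Take $J=\{1,\dots,s\}$, $q=G(x^*)$, and $R=1$, and consider only large $k$. The multipliers are positive, $A^T\lambda^k\to q$, and $\mathcal K$ has an interior point. Thus $\lambda^k$ stays in a compact subset of $R^s_{++}$, say $\lambda^k\ge2c_1$. By Remark 2, $u^k\ne0$, so Lemma 5 applies.

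Since $\mu_k^+=O(\theta(z^k))$, inequalities (7) and (10) have the following consequence:

(∗) For each fixed $c_0>0$ and all large $k$, every trial step $\tau\ge c_0$ with $\lambda^k+\tau\Delta\lambda^k\ge c_0$ passes the test.

The vectors $\Delta\lambda^k$ are bounded by (9). It follows from (∗) that $\tau_k$ is bounded away from zero, and that $\|\Delta\lambda^k\|\ge c_1$ whenever $\tau_k<1$.

For $u\in\mathbb S$, put
$$f(u,\lambda)=-\sum_i(a_i^Tu)^2\log\lambda_i.$$
The values $f_k=f(u^k/\|u^k\|,\lambda^k)$ are bounded. Consider a step with $\tau_k<1$, evaluate $W,T$ at $(u^k/\|u^k\|,\lambda^k)$, and put $d=T-\lambda^k$. Then $d=\Delta\lambda^k+o(1)$ and $\operatorname{dist}(d,L)=o(1)$. By Lemma 3 and compactness,
$$f_\lambda\,d=-2(\lambda^k)^TWd=2d^TWd-2T^TWd\ge c.$$
Since $\tau_k\le\delta$, the direction of $u^k$ changes by $o(1)$ in this step. Convexity of $f$ in $\lambda$ now gives $f_{k+1}\ge f_k+c$. Hence the number of consecutive short steps is bounded.

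By (9), $\|u^{k+1}\|\le\|u^k\|$ at every late step, and $\|u^{k+1}\|\le C\|u^k\|^2$ at unit steps. This proves (i).

Now let $s=n+1$, and suppose that short steps occur infinitely often. By (i), there are infinitely many $k$ with $\tau_k<1=\tau_{k+1}$. Passing to a subsequence, we obtain limits $u\in\mathbb S$, $\lambda>0$, and $\tau>0$ with
$$\lambda':=\lambda+\tau\big(T(u,\lambda)-\lambda\big)>0,\qquad T(u,\lambda')>0.$$
By (∗), the vector $T(u,\lambda)$ is not strictly positive.

All these points lie on the line $\lambda+t\xi$, where $\xi$ spans $L$. Let $(t_-,t_+)$ be the interval on which this line is positive, and put $t_i=-\lambda_i/\xi_i$. Orient $\xi$ so that $T(u,\lambda)$ has parameter at least $t_+$.

The condition $WT\perp\xi$ says that the parameter of $T(u,\lambda+t\xi)$ is the mean of the $t_i$ with weights $(a_i^Tu)^2/(t-t_i)^2$. This mean is at least $t_+$ exactly when
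$$\sum_i\frac{(a_i^Tu)^2\,(t_i-t_+)}{(t-t_i)^2}\ge0.$$
Each summand is nondecreasing on $(t_-,t_+)$, since $t_i\ge t_+$ or $t_i\le t_-$. The inequality holds at $t=0$, so it holds at the positive parameter of $\lambda'$. This contradicts $T(u,\lambda')>0$. Thus $\tau_k=1$ eventually, and (9) gives Q-quadratic convergence. ∎

## 6. Conclusion

The nonsingularity assumption in [1, Theorem 8] cannot be replaced by strong monotonicity, even if one may discard a nowhere dense set of $C^2$ problems and a null set of starting points. On cones in general position, $n+1$ facets allow stable oscillation of the multipliers. With $n+2$ facets, or more under (16), every order $4^{1/(N+2)}$ occurs stably.

For runs converging to a solution at the apex with multipliers bounded away from zero, $n+2$ is the least number of facets that permits an order below two. At that number, the infimum of the possible orders is one, and it is not attained. We have not determined whether order exactly one can occur stably when the multipliers approach the boundary.
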